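# Sharp Stability of Multipass Preconditioned SGD and the Critical Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a preconditioner $P$ that is misaligned with the loss curvature $H$ can harm multipass Preconditioned Stochastic Gradient Descent (PSGD). Let the losses be $\alpha$-strongly convex and $\beta$-smooth in $\|\cdot\|_H$, with gradient covariance at most $\Sigma$. The known generalisation bound can exceed the Takeuchi rate $\operatorname{tr}(H^{-1}\Sigma)/(\alpha n)$ by the condition number $K=\kappa(PH)$, whereas the quadratic model shows no loss at all. We prove that the true price is a power of $K$, governed by
$$\theta=\Big(\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\Big)^2 .$$
For the last iterate it is $K^{\theta}$ with large steps and $K^{\theta/2}$ with small steps, and averaging removes one factor $K^{\theta/2}$. For $n\ge K$, our upper and lower bounds match for every step size in the standard range and every averaging window, up to constants depending only on $\beta/\alpha$. We identify $\theta$ as the critical order of the effective dimension. We also show that the excess risk can be inflated by $K^\theta$, up to a logarithm, when the noiseless algorithm has already converged.

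## 1 Introduction

Given an i.i.d. sample $S=(z_1,\dots,z_n)$ from a distribution $\mathrm Q$ and a loss $\ell$, write
$$f(x)=\mathbb E_{z\sim \mathrm Q}[\ell(x,z)],\qquad f_S(x)=\frac1n\sum_{i=1}^n\ell(x,z_i).$$
Multipass PSGD starts from a fixed $x_0\in\mathbb R^d$ and iterates
$$x_{t+1}=x_t-\eta_tP\nabla\ell(x_t,z_{i_t}),\tag{1}$$
where $P\succ0$ and the indices $i_t$ are independent and uniform on $\{1,\dots,n\}$. After $T$ steps it returns the average $\bar x$ of its last $m\le T$ iterates, so $m=1$ gives the last iterate. We study the generalisation error and the excess risk,
$$\operatorname{gen}(\bar x)=\mathbb E[f(\bar x)-f_S(\bar x)],\qquad \delta f(\bar x)=f(\bar x)-\min f .$$

Vary, Farghly, Kuzborskij and Rebeschini (2026) asked how these depend, at finite $n$, on the curvature $H$, the gradient covariance $\Sigma$ and the preconditioner. To discuss the question, define the *effective dimension of order* $\gamma\in[0,1]$,
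$$d_\gamma=\operatorname{tr}\bigg(\Big(\frac{H^{1/2}PH^{1/2}}{\lambda_{\min}(PH)}\Big)^{\gamma}H^{-1/2}\Sigma H^{-1/2}\bigg).$$
It is nondecreasing in $\gamma$, and $d_\gamma\le K^\gamma d_0$ with $K=\kappa(PH)$. The statistical benchmark is the Takeuchi dimension $d_0=\operatorname{tr}(H^{-1}\Sigma)$.

Vary et al. work in a fixed norm in which every step contracts. For general $P$, small steps and $n\ge4\kappa_\ell K$, where $\kappa_\ell=\beta/\alpha$, they obtain the rate $d_1/(\alpha n)$, with $d_1=\operatorname{tr}(P\Sigma)/\lambda_{\min}(PH)$. They can use the norm $\|\cdot\|_H$ only under the *spectral alignment* condition
$$K\le\rho_\ell^2,\qquad \rho_\ell=\frac{\sqrt{\kappa_\ell}+1}{\sqrt{\kappa_\ell}-1}.$$

Their algorithmic lower bounds concern one pass on a quadratic model, which cannot tell whether $d_1$ is necessary. Indeed, for $\ell(x,z)=\frac12\|x\|_H^2-\langle z,x\rangle$ and a constant step $\eta\le1/\lambda_{\max}(PH)$, solving (1) gives
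$$\operatorname{gen}(x_T)=\frac1n\operatorname{tr}\big((I-(I-\eta PH)^T)H^{-1}\operatorname{Cov}(z)\big)\le \frac{d_0}n\qquad\text{for every }P .$$
The price of misalignment was therefore only known to lie between $1$ and $K$. We show that it is a power of $K$, and that the exponent is determined by the reciprocal of the alignment threshold, $\theta=\rho_\ell^{-2}$.

### 1.1 Our contributions

1. We prove that preconditioned gradient steps, however many, expand $H$-distances by at most $9K^{\theta/2}$. The exponent is sharp.
2. We bound the generalisation error by $d_\gamma/(\alpha n)$ for every $\gamma>\theta$, and show that this fails for every $\gamma<\theta$.
3. We determine the worst-case generalisation error as a function of $K$, $n$, the step size and the averaging window.
4. We do the same for the excess risk relative to the noiseless run, up to a logarithm.

**The generalisation law.** For a constant step size $\eta$, put
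$$h=\eta\beta\lambda_{\max}(PH),\qquad \tau=\min\{K,\max\{1,nh\}\},\qquad \omega=\min\{K,\max\{1,mh\}\}.$$
Thus $\tau$ is the length of an epoch and $\omega$ the length of the averaging window, both measured on the fastest time scale and clipped to $[1,K]$. For $h\le1$ and $n\ge K$, Theorems 6 and 8 give
$$\sup\ \frac{\operatorname{gen}(\bar x)}{d_0/(\alpha n)}\ \asymp\ \Lambda:=\Big(\frac{K\tau}{\omega}\Big)^{\theta/2},\tag{2}$$
where the supremum is over $T$ and over all instances with the given $\alpha,\beta,K$. The extreme values of $\Lambda$ are:

| | small steps ($nh\le1$) | large steps ($nh\ge K$) |
|---|---|---|
| last iterate | $K^{\theta/2}$ | $K^{\theta}$ |
| long average ($mh\ge K$) | $1$ | $K^{\theta/2}$ |

Misalignment is much cheaper than the earlier bound suggests: for $\kappa_\ell=4$ the worst factor is $K^{1/9}$ instead of $K$. Yet its cost is unbounded for every $\kappa_\ell>1$, so the prediction of the quadratic model fails for losses arbitrarily close to quadratic.

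**Notation and terminology.** We write $\|x\|_M^2=x^\top Mx$ and use $\|x\|$ for the Euclidean norm. Constants $c,C>0$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $\kappa_\ell$, and in Theorem 5 also on $\gamma$. A bar denotes the average over the last $m$ iterates.

## 2 Proof Sketch and Technical Challenges

### 2.1 A Moving Norm under Geometric Mismatch

Without spectral alignment, a step may expand $H$-distances. We use a norm that changes with time and control its growth. Take $H=I$ and $\alpha+\beta=2$, and put $\mu=\sqrt{\alpha\beta}$.

The sensitivity of the output to a perturbation made a time $s$ earlier solves $v'=-A(s)Pv$, with $\alpha I\preceq A(s)\preceq\beta I$. For $E=\|v\|^2+(1+\mu)s\|v\|_P^2$, completing a square gives
$$E'\le\frac\theta sE-\frac s\theta\Big\|(A-\mu I)Pv+\frac\theta sv\Big\|^2 .\tag{3}$$
Hence $E$ grows at most like $s^\theta$, until strong convexity takes over at $s\asymp K$. Lemma 3 is a discrete version with the same exponent.

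### 2.2 Correlated Iterates

We compare PSGD with the run in which $\ell(\cdot,z_i)$ is replaced by $f$ itself. That run is independent of $z_i$, so the covariance bound applies along it with no condition on $n$. The difference of the two runs receives an impulse at each visit to $z_i$. Concentrating the input in rare impulses costs $\tau^{\theta/2}$, and reading the output in a short window costs $(K/\omega)^{\theta/2}$.

### 2.3 Attaining the Exponent

The square in (3) vanishes for $v(s)=s^\theta e^{-\mu sP}v_0$. When $P$ has the spectrum $1,\frac12,\frac13,\dots$, a small perturbation of such a trajectory is generated by matrices between $\alpha I$ and $\beta I$. It transports an impulse from fast to slow coordinates. Its time reversal transports the impulse back and amplifies it. An extension theorem then realises these time-dependent curvatures in one fixed convex loss.

## 3 Preliminaries

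Fix $0<\alpha<\beta$. The following assumptions, taken from Vary et al. (2026), hold throughout.

**Assumption 1.** Each $\ell(\cdot,z)$ is $\alpha$-strongly convex and $\beta$-smooth with respect to $\|\cdot\|_H$, and $f$ is finite.

**Assumption 2.** $\operatorname{Cov}_{z\sim\mathrm Q}(\nabla\ell(x,z))\preceq\Sigma$ for all $x$.

Step sizes are deterministic and satisfy $h_t:=\eta_t\beta\lambda_{\max}(PH)\in(0,1]$.

**Normalisation.** The theorems are invariant under linear changes of variables, rescaling of the loss, and moving a scalar between $\eta_t$ and $P$. In all lemmata and proofs we therefore take
$$H=I,\qquad\alpha+\beta=2,\qquad\lambda_{\max}(P)=1/\beta,\qquad\eta_t=h_t .$$
Then $\lambda_{\min}(P)=1/(\beta K)$. With $k=\beta-1=1-\alpha$ and $\mu=\sqrt{\alpha\beta}$, we have
$$k^2+\mu^2=1,\qquad\theta=\frac{1-\mu}{1+\mu}\le k^2 .$$

**Secant matrices.** Call a symmetric matrix $A$ *admissible* if $\alpha I\preceq A\preceq\beta I$. If $\|w\|\le k\|u\|$, a scaled reflection of norm at most $k$ maps $u$ to $w$. So $u+w=Au$ for an admissible $A$.

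By co-coercivity (Nesterov, 2018, Theorem 2.1.12), the map $x\mapsto\nabla\ell(x,z)-x$ is $k$-Lipschitz. Hence $\nabla\ell(x,z)-\nabla\ell(y,z)=A(x-y)$ for some admissible $A$, and likewise for $f$.

A *propagator* of *duration* $h_0+\dots+h_{j-1}$ is a product
$$\Phi=(I-h_{j-1}PA_{j-1})\cdots(I-h_0PA_0)$$
with admissible $A_i$. An *adjoint sequence* satisfies $v_{j+1}=(I-h_jA_jP)v_j$ with admissible $A_j$. Both $\Phi^\top v$ and $P^{-1}\Phi Pv$ are end points of adjoint sequences started at $v$.

**The moving norm.** Define
$$E_s(v)=\|v\|^2+4\|v\|_P^2+(1+\mu)s\big(\|v\|_P^2+\mu\|Pv\|^2\big).$$
For $s\ge1$ it lies between $\|v\|^2+s\|v\|_P^2$ and eight times this quantity.

**Lemma 3 (Growth in the moving norm).** *Every adjoint sequence satisfies the following.*

*(a)* $\ \|v_{j+1}\|_P^2\le\|v_j\|_P^2-\alpha h_j\|Pv_j\|^2\le\big(1-\frac{h_j}{\kappa_\ell K}\big)\|v_j\|_P^2$.

*(b) If $s_0\ge1$ and $s_{j+1}=s_j+h_j$, then $E_{s_j}(v_j)\le e^{5/s_0}(s_j/s_0)^\theta E_{s_0}(v_0)$.*

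The proof is in Appendix B.1.

## 4 Generalisation and excess risk bounds of PSGD

The first result replaces contractivity and needs no alignment condition.

**Theorem 4 (Expansion in the geometry of $H$).** *Two runs of (1) with the same examples and step sizes satisfy*
$$\|x_t-y_t\|_H\le9K^{\theta/2}\|x_0-y_0\|_H\qquad\text{for all }t.$$

The proof is in Appendix B.2. Lemma 12, applied to the losses $\frac12x^\top A_tx$, shows that the exponent is attained.

The next bound depends on how the noise is distributed over the spectrum of $PH$.

**Theorem 5 (Effective dimension of order $\gamma$).** *Let $\theta<\gamma<1$. For all $P$, $n$, $T$ and all step-size schedules,*
$$|\operatorname{gen}(x_T)|\lesssim\frac{d_\gamma}{\alpha n}\Big(1+\frac{K^\gamma}n\Big).$$

Since $d_\gamma\le d_1$, this recovers the rate $d_1/(\alpha n)$ for every triple $(H,\Sigma,P)$ once $n\ge K^\gamma$. It can improve on that rate by the factor $K^{1-\gamma}$. In the worst case over $\Sigma$, we reach the exponent $\theta$ itself and resolve the roles of the step size and of averaging.

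**Theorem 6 (Generalisation error).** *For a constant step size and all $P,n,m,T$, with $\Lambda$ as in (2),*
$$|\operatorname{gen}(\bar x)|\lesssim\frac{\Lambda\,d_0}{\alpha n}\Big(1+\frac\Lambda n\Big).$$

For the excess risk we compare with the *noiseless run* $x^\circ_{t+1}=x^\circ_t-\eta P\nabla f(x^\circ_t)$, $x^\circ_0=x_0$.

**Theorem 7 (Excess risk).** *For a constant step size and all $P,n,m,T$,*
$$\mathbb E[\delta f(\bar x)]\le2\,\delta f(\bar x^\circ)+C\Big(\frac K\omega\Big)^{\theta}\Big(\frac{d_0}{\alpha n}+\eta\operatorname{tr}(P\Sigma)\Big).$$

Theorems 5–7 are proved in Appendix C.

## 5 Lower bounds for multipass PSGD

In both lower bounds the loss has the form $\ell(x,z)=F(x)-\langle z,x\rangle$, and $\Sigma=\operatorname{Cov}(z)\neq0$. All examples thus share the same curvature.

**Theorem 8 (Lower bound on the generalisation error).** *Let $K\ge1$, $n,m\ge1$ and $h\in(0,1]$. For every sufficiently large $T$ there is an instance with $\kappa(PH)=K$ on which*
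$$\operatorname{gen}(\bar x)\gtrsim\frac{\Lambda\,d_0}{\alpha n}.$$

Together with Theorem 6, this proves (2) whenever $n\ge\Lambda$, and in particular for $n\ge K$.

**Corollary 9 (Critical order).** *Consider the orders $\gamma$ for which $|\operatorname{gen}(x_T)|\le C(\kappa_\ell,\gamma)\,d_\gamma/(\alpha n)$ on all instances with $n\ge K$. Their infimum is $\theta$.*

*Proof.* Theorem 5 covers $\gamma>\theta$. For $\gamma<\theta$, take $h=m=1$ and $n\ge K$ in Theorem 8. Then $\Lambda d_0=K^\theta d_0\ge K^{\theta-\gamma}d_\gamma$, and we let $K\to\infty$. ∎

The amplification also affects the risk itself, at a time when the noiseless run is already below the Takeuchi rate.

**Theorem 10 (Lower bound on the excess risk).** *Let $K,n,m,h$ be as in Theorem 8 and put $\omega_*=\min\{K,\max\{\omega,\log(3nK/h)\}\}$. For every sufficiently large $T$ there is an instance with $\kappa(PH)=K$ on which $\delta f(\bar x^\circ)\le d_0/(\beta n)$ and, with probability one,*
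$$\delta f(\bar x)\gtrsim\Big(\frac K{\omega_*}\Big)^{\theta}\Big(\frac{d_0}{\alpha n}+\eta\operatorname{tr}(P\Sigma)\Big).$$

The proofs are in Appendix D.

**Remark (Scope).** The lower bounds are worst-case statements for a given $K$. The instances are high-dimensional, depend on $T$, and may start exponentially far from the minimiser. Theorem 10 concerns a run that has not yet minimised the empirical risk, so it is consistent with bounds at convergence that do not involve $P$. We leave open the endpoint $\gamma=\theta$ of Theorem 5 and the case of data-dependent preconditioners.

## Appendix A. Additional related work

**Algorithmic stability.** Hardt et al. (2016) applied the stability framework of Bousquet and Elisseeff (2002) to SGD. On-average refinements are due to Kuzborskij and Lampert (2018) and Lei and Ying (2020). For smooth convex losses, these analyses use non-expansiveness in a fixed norm, as does the closest work, Vary et al. (2026).

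Exponential instability is known for accelerated gradient descent (Attia and Koren, 2021) and for non-quadratic mirror descent (Vansover-Hager et al., 2026). The latter construction uses a coordinate as a clock, a device we also use.

**Preconditioning and effective dimension.** Gonen and Shalev-Shwartz (2018) treat exact minimisers, Amari et al. (2021) treat linear regression, and Thomas et al. (2020) relate the Takeuchi dimension to generalisation empirically. Jiang and Pananjady (2026) show that averaged SGD can miss the asymptotically optimal risk at finite $n$, and address this by variance reduction.

**Parabolic equations and quadratic constraints.** The equation $u'=-PA(t)u$ is a finite-dimensional non-autonomous parabolic problem in the sense of Lions (1961), and Lemma 3(a) is its classical energy estimate. Rough time dependence is known to destroy regularity in such problems (Fackler, 2017), and self-similar blow-up is a known source of counterexamples (Mooney, 2017). Treating gradients through a quadratic constraint follows Lessard et al. (2016). We have not found the exponent $\theta$, or its statistical consequences, in this literature.

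## Appendix B. Lemmata and proofs for the moving norm

### B.1 Proof of Lemma 3

Consider one step $v_+=v-hg$, where $q=Pv$ and $g=Aq$. Put $r=g-\mu q$. From $(A-\alpha I)(\beta I-A)\succeq0$ we get
$$\|g\|^2+\mu^2\|q\|^2\le2\langle g,q\rangle,\qquad\text{equivalently}\qquad\|r\|^2\le2(1-\mu)\langle g,q\rangle.\tag{4}$$
Since $\|g\|_P^2\le\|g\|^2/\beta\le\langle g,q\rangle$ and $h\le1$,
$$\|v_+\|_P^2-\|v\|_P^2\le-h\langle g,q\rangle .\tag{5}$$
Part (a) follows from $\langle g,q\rangle\ge\alpha\|q\|^2\ge\|v\|_P^2/(\kappa_\ell K)$.

For (b), let $V(v)=\|v\|_P^2+\mu\|Pv\|^2$. Using $h\le1$ and $P\preceq I$,
$$\begin{aligned}\frac{V(v_+)-V(v)}h&\le-2\langle g,q\rangle+(1+\mu)\|g\|_P^2-2\mu\langle g,Pq\rangle\\&=-2\langle g,q\rangle+\frac{\|r\|_P^2-\mu^2\|g-q\|_P^2}{1-\mu}\ \le\ -\frac{\|r\|_{I-P}^2}{1-\mu},\end{aligned}$$
where the last step uses (4). Together with (5), this gives
$$\frac{E_{s+h}(v_+)-E_s(v)}h\le-2\langle v,g\rangle+\|g\|^2-4\langle g,q\rangle+(1+\mu)V(v)-\frac s\theta\|r\|_{I-P}^2 .$$
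Write $(1+\mu)V(v)=\theta(1+\mu)V(v)+2\mu\langle v,q\rangle+2\mu^2\|q\|^2$. By (4), $\|g\|^2+2\mu^2\|q\|^2\le4\langle g,q\rangle$. The right side is therefore at most
$$\theta(1+\mu)V(v)-2\langle v,r\rangle-\frac s\theta\|r\|_{I-P}^2\le\theta(1+\mu)V(v)+\frac\theta s\|v\|^2_{(I-P)^{-1}} .$$
Now $(I-P)^{-1}\preceq I+(\beta/k)P$, $\ \theta\beta/k\le2$ and $\|v\|_P^2\le E_s(v)/s$. Hence
$$E_{s+h}(v_+)\le\Big(1+\frac{\theta h}s+\frac{2h}{s^2}\Big)E_s(v).$$

It remains to multiply these factors. Since $h_i\le1\le s_0$,
$$\sum_{i<j}\frac{h_i}{s_i}\le\sum_{i<j}\Big(\frac{h_i}{s_{i+1}}+\frac1{s_i}-\frac1{s_{i+1}}\Big)\le\log\frac{s_j}{s_0}+\frac1{s_0},\qquad\sum_{i<j}\frac{h_i}{s_i^2}\le\sum_{i<j}\frac{2h_i}{s_is_{i+1}}\le\frac2{s_0}.$$
This proves (b). ∎

### B.2 Proof of Theorem 4

Let $\Phi$ be a propagator of duration $s$, and put $s'=5+s$. We have $E_5(v)\le25\|v\|^2$ and $\lambda_{\min}(P)\ge1/(2K)$. Lemma 3(b) with $s_0=5$ gives
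$$\Big(1+\frac{s'}{2K}\Big)\|\Phi^\top v\|^2\le25e\,(s'/5)^\theta\|v\|^2 .$$
As $1+y\ge\max\{1,y^\theta\}$ for $y\ge0$, and $25e<81$, it follows that
$$\|\Phi\|\le9\min\{K,1+s\}^{\theta/2}.\tag{6}$$
Finally, $x_t-y_t=\Phi(x_0-y_0)$ for a propagator built from secant matrices. ∎

## Appendix C. Lemmata and proofs for stability and risk bounds

### C.1 Response to forcing

Fix $h$, $m$, $T$ and admissible matrices $A_t$. Let
$$u_0=0,\qquad u_{t+1}=(I-hPA_t)u_t+hP\zeta_t .\tag{7}$$
Index the steps by age: $\zeta^j=\zeta_{T-1-j}$ and $A^j=A_{T-1-j}$. Outside $0\le j<T$, set $\zeta^j=0$ and $A^j=I$.

Put $W=\max\{1,mh\}$. For $R\in\{1,2,4,\dots\}$ define $B_R=\{j:R\le1+jh<2R\}$ and
$$D_R=\begin{cases}R/W,&R\le16W,\\ (R/W)^{\theta/2}\exp\big(-R/(32\kappa_\ell K)\big),&R>16W.\end{cases}$$
Since $\omega=\min\{W,K\}$, summing over the dyadic scales gives
$$\sum_RD_R\lesssim(K/\omega)^{\theta/2}.\tag{8}$$

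**Lemma 11 (Forced response).** *(a) We have*
$$\|\bar u\|\lesssim\sum_RD_R\Big(\frac hR\sum_{j\in B_R}\|\zeta^j\|^2\Big)^{1/2}.$$
*(b) For each $R$ choose a power of two $L_R\in[1,R]$. Split $B_R$ into the $R/L_R$ cells $J=\{j:a\le1+jh<a+L_R\}$, where $a=R,R+L_R,\dots,2R-L_R$. Then*
$$\|\bar u\|\lesssim\sum_RD_R\min\{L_R,K\}^{\theta/2}\bigg(\frac1{L_RR}\sum_{J\subset B_R}\Big(h\sum_{j\in J}\|\zeta^j\|\Big)^2\bigg)^{1/2}.$$

*Proof.* Fix a unit vector $e$. Let $v_j=0$ for $j<0$, and let
$$v_{j+1}=(I-hA^jP)v_j+\mathbf 1\{0\le j+1<m\}\frac em,\qquad q_j=Pv_j .$$
Unrolling (7) gives
$$\langle e,\bar u\rangle=h\sum_j\langle q_j,\zeta^j\rangle .\tag{9}$$

**Energy on one scale.** We claim that
$$h\sum_{R/4\le1+jh<2R}\|q_j\|^2\lesssim\frac{D_R^2}R.\tag{10}$$
Adding the source $e/m$ to form $v_j$ increases the squared $P$-norm by at most $2\langle q_j,e\rangle/m$. Summing Lemma 3(a), and using $h\|q_i\|^2\le\|v_i\|_P^2$, we get
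$$Y_i:=\|v_i\|_P^2+h\sum_{j\le i}\|q_j\|^2\lesssim\frac1m\sum_{j\le i,\ j<m}\|q_j\|\qquad(i\ge0).$$
If $mh\ge1$, Cauchy–Schwarz yields $Y_i\lesssim\min\{i+1,m\}/(m^2h)$. If $mh<1$, we use $\|q_j\|\le\|v_j\|_P\le1$, which follows from Lemma 3(a) and the triangle inequality. In both cases
$$Y_i\lesssim\min\{1+ih,W\}/W^2 .$$
This proves (10) for $R\le16W$. It also gives $\|v_m\|\le1+\beta h\sum_{j<m}\|q_j\|\lesssim1$, and hence $E_W(v_m)\lesssim1$.

Now let $R>16W$, and let $i$ be the first index with $1+ih\ge R/8$. Then $i>m$, and the source vanishes from index $m$ on. Lemma 3(b), started at $v_m$ with $s_0=W$, gives $\|v_i\|_P^2\lesssim(R/W)^\theta/R$.

A further duration of at least $R/16$ passes before $1+jh$ reaches $R/4$. By Lemma 3(a), this multiplies the squared $P$-norm by at most $\exp(-R/(16\kappa_\ell K))$. Summing Lemma 3(a) from there on proves (10).

Part (a) follows from (9), (10) and Cauchy–Schwarz.

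**Maximum on a cell.** Fix $R$, write $L=L_R$, and take a cell $J$ with left end $a$. Let
$$J^-=\{j\in\mathbb Z:\ 1+jh\ge a-L/2,\ j\le\min J\}.$$
This set has at least $L/(2h)$ elements and lies in the range of (10). Each index belongs to at most two such sets.

For $i\in J^-$ and $j\in J$ we have $q_j=\Phi q_i+w$. Here $\Phi$ is a propagator of duration at most $3L/2$, and $w$ is the response to the source between $i$ and $j$. We claim
$$\|w\|\lesssim\min\{L,K\}^{\theta/2}\,W^{-1}\,\mathbf 1\{R\le16W\}.$$
There are three cases.

- If $R>16W$, there is no source in this range.
- If $mh<1$, then $W=1$, and we apply (6) to each of the at most $m$ source terms.
- Otherwise, $w$ is the last iterate of a recursion (7) of duration at most $3L/2$, with forcing of norm at most $1/W$. Part (a) with $m=1$ gives the claim, because only scales up to $3L$ contribute.

Apply (6) to $\Phi q_i$ and average over $i\in J^-$:
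$$\max_{j\in J}\|q_j\|^2\lesssim\min\{L,K\}^\theta\Big(\frac hL\sum_{i\in J^-}\|q_i\|^2+\frac{\mathbf 1\{R\le16W\}}{W^2}\Big).$$
By (10), the sum over the $R/L$ cells is $\lesssim\min\{L,K\}^\theta D_R^2/(LR)$. Cauchy–Schwarz over the cells in (9) proves (b). ∎

### C.2 Removing the correlation

Fix $i$. Let $\varphi=\ell(\cdot,z_i)-f$ and $\chi_t=\mathbf 1\{i_t=i\}$. Let $y_t$ be the run with the same indices in which $\ell(\cdot,z_i)$ is replaced by $f$. Then $u_t=x_t-y_t$ satisfies (7), with steps $h_t$ and
$$\zeta_t=-\chi_t\nabla\varphi(y_t).$$
Write $\mathbb E'$ for expectation given the indices. The sequence $(y_t)$ is independent of $z_i$. So, for $y=y_t$ or $y=\bar y$, and any $M\succeq0$,
$$\mathbb E'\varphi(y)=0,\qquad\mathbb E'\|\nabla\varphi(y)\|_M^2\le\operatorname{tr}(M\Sigma).\tag{11}$$
By symmetry in $i$, $\operatorname{gen}(\bar x)=-\mathbb E\varphi(\bar x)=\mathbb E[\varphi(\bar y)-\varphi(\bar x)]$. Since $\nabla\varphi$ is $2k$-Lipschitz,
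$$|\operatorname{gen}(\bar x)|\le\mathbb E|\langle\nabla\varphi(\bar y),\bar u\rangle|+\mathbb E\|\bar u\|^2 .\tag{12}$$

### C.3 Proof of Theorem 5

Take an adjoint sequence of duration $s$ from $v$ to $\tilde v$. Suppose first that $v$ lies in the spectral subspace of $P$ for $(p/2,p]$, where $p\in\{1,\frac12,\frac14,\dots\}$. Lemma 3(b) with $s_0=1/p$ gives $\|\tilde v\|_P^2\lesssim p(1+ps)^{\theta-1}\|v\|^2$.

For general $v$, linearity and Cauchy–Schwarz give
$$\|\tilde v\|_P^2\lesssim\|v\|_{P^\gamma}^2\sum_pp^{1-\gamma}(1+ps)^{\theta-1}\lesssim(1+s)^{\gamma-1}\|v\|_{P^\gamma}^2 .$$
For the last step, split the sum at $p=1/(1+s)$ and use $\theta<\gamma<1$. Applying this bound to the first half of the duration, and Lemma 3(a) to the second half, we obtain
$$\|\tilde v\|_P^2\lesssim\Gamma(s)\|v\|_{P^\gamma}^2,\qquad\Gamma(s)=(1+s)^{\gamma-1}e^{-cs/K}.$$

Factor a propagator of duration $s$ as $\Phi=\Phi_2\Phi_1$, with both durations at least $s/2-1$. After decreasing $c$,
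$$|\langle a,\Phi Pb\rangle|\le\|\Phi_2^\top a\|_P\,\|P^{-1}\Phi_1Pb\|_P\lesssim\Gamma(s)\|a\|_{P^\gamma}\|b\|_{P^\gamma}.$$
In particular, $\|\Phi Pb\|\lesssim\Gamma(s)\|b\|_{P^\gamma}$.

Put $s_t=\sum_{t<j<T}h_j$ and $Z=\sum_{t<T}h_t\chi_t\Gamma(s_t)$. Unroll $u_T$, and apply (11), Cauchy–Schwarz and Minkowski's inequality under $\mathbb E'$. Then (12) gives
$$|\operatorname{gen}(x_T)|\lesssim\operatorname{tr}(P^\gamma\Sigma)\,\mathbb E[Z+Z^2].$$
We have $\sum_th_t\Gamma(s_t)\lesssim\int_0^\infty\Gamma\lesssim K^\gamma$, and each summand is at most one. Hence $\mathbb EZ\lesssim K^\gamma/n$ and $\mathbb EZ^2\le(\mathbb EZ)^2+\mathbb EZ$. Finally, $K^\gamma\operatorname{tr}(P^\gamma\Sigma)\le d_\gamma$. ∎

### C.4 Proof of Theorem 6

Let $L_*$ be the least power of two that is at least $\max\{1,nh\}$. Take $L_R=\min\{R,L_*\}$, so that $\min\{L_R,K\}\le2\tau$. Let $\nu_J$ count the visits to $i$ whose age lies in the cell $J$. Lemma 11(b), (11) and Minkowski's inequality give $\mathbb E'\|\bar u\|^2\lesssim d_0Z^2$, where
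$$Z=\sum_RD_R\min\{L_R,K\}^{\theta/2}Z_R,\qquad Z_R^2=\frac1{L_RR}\sum_{J\subset B_R}(h\nu_J)^2 .$$
By (11) and (12), $|\operatorname{gen}(\bar x)|\lesssim d_0\,\mathbb E[Z+Z^2]$.

Each $\nu_J$ is binomial with mean at most $2L_R/(nh)$.

- If $R\ge L_*$, then $h\le L_R/n$, and so $\mathbb EZ_R^2\le6/n^2$.
- If $R<L_*$, there is one cell and $Z_R=h\nu_J/R$. So $\mathbb EZ_R\le2/n$ and $\mathbb EZ_R^2\le4/n^2+2h/(nR)$.

With (8), we obtain $\mathbb EZ\lesssim\Lambda/n$ and
$$(\mathbb EZ^2)^{1/2}\lesssim\frac\Lambda n+\sqrt{\frac hn}\sum_{R<L_*}D_RR^{(\theta-1)/2}.$$
We have $D_R\lesssim X_R^{\theta/2}$ with $X_R=\max\{1,\min\{R,K\}/W\}$. For $R<L_*$, both $X_R\le\tau$ and $X_R\le K/\omega$ hold, so $D_R^2\lesssim\Lambda$. The series $\sum_RR^{(\theta-1)/2}$ converges. Therefore $\mathbb EZ^2\lesssim\Lambda^2/n^2+\Lambda/n$. ∎

### C.5 Proof of Theorem 7

Let $\xi_t=\nabla\ell(x^\circ_t,z_{i_t})-\nabla f(x_t^\circ)$. Define $r_0=0$ and $r_{t+1}=(I-hP)r_t-hP\xi_t$.

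Take a unit eigenvector $e$ of $P$ with eigenvalue $p$, and put $\sigma^2=e^\top\Sigma e$. The variables $\langle e,\xi_t\rangle$ are centred, with variance at most $\sigma^2$. At two different times their covariance is at most $\sigma^2/n$, because the two indices coincide with probability $1/n$.

Now $-\langle e,r_t\rangle$ is a combination of these variables with nonnegative weights. Each weight is at most $hp$, and their sum is at most one. So $\mathbb E\langle e,r_t\rangle^2\le(hp+1/n)\sigma^2$, and
$$\mathbb E\|r_t\|^2\le h\operatorname{tr}(P\Sigma)+d_0/n .$$

The remainder $u_t=x_t-x_t^\circ-r_t$ satisfies (7) with $\zeta_t=(I-A_t)r_t$, whose norm is at most $\|r_t\|$. Lemma 11(a), Minkowski's inequality and (8) give
$$\mathbb E\|\bar x-\bar x^\circ\|^2\lesssim(K/\omega)^\theta\big(h\operatorname{tr}(P\Sigma)+d_0/n\big).$$
To conclude, smoothness and $\|\nabla f\|^2\le2\beta\,\delta f$ imply $\delta f(x)\le2\delta f(y)+\beta\|x-y\|^2$. ∎

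## Appendix D. Proofs for lower bounds in Section 5

In this appendix $P$ is diagonal and the step size is $h$. Put $m_1=\lceil1/h\rceil$. A coordinate has *lifetime* $L\ge1$ if its entry of $P$ is $p=1/(\beta L)$. Since $hp\le1/\beta<1$,
$$(1-hp)^j\ge e^{-Cjh/L},\qquad1-(1-hp)^j\gtrsim\min\{1,jh/L\}.$$
In particular, a coordinate that decays freely keeps a constant fraction of its value over any duration $\lesssim L$. We use these facts without further comment.

### D.1 Extremal propagators

**Lemma 12 (Cascade).** *Let $L\ge1$ and $h\in(0,1]$. Let $P$ have coordinates of lifetimes $1,2,\dots,\lfloor L\rfloor$, and two further coordinates $e_+$ and $e_-$ of lifetimes $1$ and $L$. There are propagators $\Phi,\Psi$ of duration $\lesssim L$ with*
$$\langle e_-,\Phi e_+\rangle\gtrsim L^{\theta/2-1},\qquad\langle e_+,\Psi e_-\rangle\gtrsim L^{\theta/2}.$$

*Proof.* Reversing the order of the factors of $\Phi$ gives $\Psi=P\Phi^\top P^{-1}$. Then $\langle e_+,\Psi e_-\rangle=L\langle e_-,\Phi e_+\rangle$, so only $\Phi$ has to be constructed. By Section 3, it suffices to steer
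$$u_{t+1}=u_t-hP(u_t+w_t),\qquad u_0=e_+,$$
with controls satisfying $\|w_t\|\le k\|u_t\|$. For $L$ below any fixed constant, use $w_t=-\varepsilon e_-$ for $m_1$ steps, with a small constant $\varepsilon$. So assume that $L$ is large.

**The profile.** Let $s_*\ge4$ be chosen below. Until then, constants do not depend on it. On the coordinates $j=1,\dots,\lfloor L\rfloor$ put
$$v(s)_j=(s+s_*)^\theta j^{-(1+\theta)/2}e^{-\mu y_j},\qquad y_j=\frac s{\beta j},\qquad q(s)=Pv(s).$$
Let $s_*\le s\le\theta L$. For a polynomial $F$ we have $\sum_jF(y_j)v(s)_j^2=a^2[F]$, where
$$a^2=(s+s_*)^{2\theta}(\beta/s)^\theta\asymp s^\theta,\qquad[F]=\frac\beta s\sum_{j\le L}F(y_j)\,y_j^{1+\theta}e^{-2\mu y_j}.$$
Extended to all $j\ge1$, this is a Riemann sum of mesh $\beta/s$ for $x\mapsto F(1/x)x^{-1-\theta}e^{-2\mu/x}$. That function is integrable and of bounded variation on $(0,\infty)$. The extended sum therefore equals
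$$\int_0^\infty F(y)y^{\theta-1}e^{-2\mu y}\,dy+O(1/s).$$
Thus $[y^i]\lesssim1$ for $0\le i\le4$. The indices $j\in[s/2,s]$ alone give $[1]\gtrsim1$, and on these indices $q(s)$ has norm $\gtrsim s^{\theta/2-1}$.

Take $F_0(y)=k^2y^2-((1-\mu)y+\theta)^2$. The Gamma law with density proportional to $y^{\theta-1}e^{-2\mu y}$ has first two moments $\theta/(2\mu)$ and $\theta(\theta+1)/(4\mu^2)$. Since $\theta+1=2/(1+\mu)$, the mean of $F_0$ under this law is
$$2\mu(1-\mu)\frac{\theta(\theta+1)}{4\mu^2}-\frac{(1-\mu)\theta^2}\mu-\theta^2=\frac\theta\mu\Big(\frac{1-\mu}{1+\mu}-\theta\Big)=0 .$$
For $j>L$ we have $y_j<\theta$, and so $F_0(y_j)<0$. Dropping these terms only increases the sum. Hence $[F_0]\ge-C/s$.

**The profile can be followed.** Put $g=\theta/(s+s_*)$, so that $v'=gv-\mu q$. Let $w^\circ=-v'-q=-(1-\mu)q-gv$. Since $sg\le\theta$ and $\theta^2-s^2g^2\ge\theta^2s_*/(2s)$,
$$k^2\|q\|^2-\|w^\circ\|^2\ge\frac{a^2}{s^2}\big([F_0]+(\theta^2-s^2g^2)[1]\big)\ge\frac{a^2}{s^3}(cs_*-C).$$
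The control that moves $q(s)$ to $q(s+h)$ is $w=(v(s)-v(s+h))/h-q(s)$. We have $v''=((gI-\mu P)^2+g'I)v$, so $|v''_j|\lesssim s^{-2}(1+y_j^2)v(s)_j$ on $[s,s+1]$.

It follows that $\|w-w^\circ\|\lesssim a/s^2$. As $\|w^\circ\|\lesssim a/s$, we get $\|w\|^2\le\|w^\circ\|^2+Ca^2/s^3$. Fix $s_*$ to be a large enough constant. Then $\|w\|\le k\|q(s)\|$ for all $s\in[s_*,\theta L]$.

**The trajectory.** The coordinate $e_+$ decays freely throughout. There are three phases.

1. For $t\le m_1$, take $u_t=(1-h/\beta)^te_++\varepsilon(t/m_1)q(s_*)$. The control is $w_t=-\varepsilon v(s_*)/(m_1h)-\varepsilon(t/m_1)q(s_*)$. Since $\|u_t\|\gtrsim1$, it is allowed for a small constant $\varepsilon$.
2. Follow $\varepsilon q(s)$ in steps of $h$, up to some $s_1\in[\theta L-1,\theta L]$.
3. Use $w_t=-\varepsilon's_1^{\theta/2-1}e_-$ for $\lceil s_1/h\rceil$ steps. The coordinates $j\in[s_1/2,s_1]$ decay freely and keep $\|u_t\|\gtrsim s_1^{\theta/2-1}$. So the control is allowed for a small constant $\varepsilon'$.

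At the end, $\langle e_-,u_t\rangle\gtrsim L^{\theta/2-1}$. ∎

**Amplifiers.** For $1\le\omega\le K$, apply Lemma 12 with $L=K/\omega$ and step $h/\omega$, and then divide $P$ by $\omega$. We obtain a propagator with step $h$, duration $\lesssim K$ and lifetimes in $[\omega,K]$. It maps a coordinate $a$ of lifetime $K$ to a coordinate $a'$ of lifetime $\omega$, with gain $\gtrsim(K/\omega)^{\theta/2}$. We call it an *$\omega$-amplifier*.

### D.2 From a schedule of potentials to one loss

A *potential* is a function $g$ with $k$-Lipschitz gradient, $g(0)=0$ and $\nabla g(0)=0$. For potentials $g_t$ and lifetimes in $[1,K]$, consider
$$x_0=0,\qquad x_{t+1}=x_t-hP\big(x_t+\nabla g_t(x_t)-\zeta_t\big),\qquad\|\zeta_t\|\le2 .\tag{13}$$
Here $x_t+\nabla g_t(x_t)=A_tx_t$ for an admissible $A_t$. Applying Lemma 3(a) to $P^{-1}x_t$ and summing a geometric series gives
$$\|x_t\|\le\|x_t\|_{P^{-1}}\le2\kappa_\ell K\max_j\|\zeta_j\|\le B:=4\kappa_\ell K .\tag{14}$$

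We use the following extension theorem (Wells, 1973; see Azagra et al., 2018, Proposition 3.2 and Theorem 3.4).

**Lemma 13 (Wells).** *Values $G(x)$ and vectors $V(x)$, prescribed on a subset of a Euclidean space, are the values and gradients of a function with $k$-Lipschitz gradient on the whole space if and only if*
$$G(y)\le G(x)+\tfrac12\langle V(x)+V(y),y-x\rangle+\tfrac k4\|x-y\|^2-\tfrac1{4k}\|V(x)-V(y)\|^2$$
*for all $x,y$ in the subset.*

**Lemma 14 (Clock).** *Suppose that $g_t=0$ for $t\ge T_1$. Add a coordinate $\psi$ of lifetime $1$, and put $\psi_t=(8B/h)(1-h/\beta)^{t-T_1}$. There is an $\alpha$-strongly convex, $\beta$-smooth function $F$ with $\nabla F(0)=0$ and the following property.*

*Let $\ell((\psi,x),z)=F(\psi,x)-\langle z,x\rangle$, with $\|z\|\le2$. Then PSGD started at $(\psi_0,0)$ has iterates $(\psi_t,x_t)$, where $x_t$ solves (13) with $\zeta_t=z_{i_t}$. The same holds for the noiseless run, with $\zeta_t=\mathbb Ez$.*

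*Proof.* For $t<T_1$, prescribe the value $g_t(x)$ and the gradient $(0,\nabla g_t(x))$ on $\{\psi_t\}\times\{\|x\|\le B\}$. Prescribe zero values and gradients on $[0,\psi_{T_1}]\times\{\|x\|\le B\}$.

Within one piece, the condition of Lemma 13 holds by its necessity. Points in different pieces are at distance at least $4B$, so the positive quadratic term is at least $4kB^2$. The difference of values, the inner product and the last term are at most $kB^2$, $2kB^2$ and $kB^2$ in absolute value.

Let $G$ be the resulting extension and set $F=\frac12(\psi^2+\|x\|^2)+G$. The claim about the iterates follows by induction, using (14). ∎

We use two kinds of potential. The quadratics $\frac12x^\top(A_t-I)x$ run a propagator. A *link* from a set of coordinates $Y$ to a coordinate $a\notin Y$ is
$$g(x)=-\tfrac k3\,x_a\sqrt{x_a^2+\|x_Y\|^2}.$$
To see that this is a potential, write $\hat x=x/\|x\|$. The Hessian of $x_a\|x\|$ at $x\ne0$ is $e_a\hat x^\top+\hat xe_a^\top+\hat x_a(I-\hat x\hat x^\top)$, which has norm at most $3$.

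Suppose that the coordinates of a link and the inputs $\zeta_t$ are nonnegative. Then these coordinates stay nonnegative, and the link can only increase them. If $p$ is the entry of $P$ at $a$, each step satisfies
$$x_a^{+}\ge(1-hp)x_a+\tfrac k3hp\|x_Y\|.\tag{15}$$
Finally, a sum of potentials acting on disjoint sets of coordinates is a potential.

### D.3 Proof of Theorem 8

**One block.** We first build a system (13) with input $\zeta_t=\chi_te$. The *visits* $\chi_t$ are independent Bernoulli$(1/n)$ variables, and $e=e_{\rm in}+e_{\rm out}$ is a sum of two coordinate vectors. The aim is
$$\langle e,x_t\rangle\ge0\ \text{ for all }t,\qquad\mathbb E\langle e,\bar x\rangle\gtrsim\Lambda/n .\tag{16}$$

Divide time into *slots* $0,1,2,\dots$ of $m_1$ steps. Group the slots $1,2,\dots$ into *rounds* of $\lceil\tau\rceil$ slots. A round has duration between $\tau$ and $4\tau$. Let $r_*$ be a number of rounds, specified below.

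The block contains the input coordinate, of lifetime $1$, and a coordinate $a$ of lifetime $K$. For each slot $j$ in the first $r_*$ rounds, it also contains a copy of the coordinates of Lemma 12 with $L=\tau$. Call its two distinguished coordinates $e_+^j$ and $e_-^j$. The schedule is as follows.

1. During slot $j$, link the input coordinate to $e_+^j$.
2. Immediately afterwards, run $\Phi$ on copy $j$. This takes at most $\Delta$ rounds, for a constant $\Delta$.
3. During round $r+\Delta+1$, link $\{e_-^j:j\text{ in round }r\}$ to $a$.

Simultaneous operations act on disjoint coordinates, and all linked coordinates are nonnegative.

Let $\nu_j$ count the visits in slot $j$. The input coordinate is $\gtrsim h\nu_{j-1}$ throughout slot $j$. By (15), so is the coordinate $e_+^j$ at the end of that slot, when the rest of copy $j$ is still zero. By Lemma 12, the coordinate $e_-^j$ is $\gtrsim\tau^{\theta/2-1}h\nu_{j-1}$ throughout its link to $a$. By (15), the $r$th link to $a$ therefore contributes
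$$\gtrsim\frac\tau K\,\tau^{\theta/2-1}X_r,\qquad\text{where}\quad X_r=h\Big(\sum_{j\text{ in round }r}\nu_{j-1}^2\Big)^{1/2}.$$

We have $\mathbb EX_r\ge\tau/(2n)$, for the following reasons.

- If $nh\le1$, a round is one slot, and $\mathbb EX_r=hm_1/n\ge1/n$.
- If $nh>1$, then $\tau\le nh$. Some visit is counted with probability at least $1-e^{-\tau/(nh)}\ge\tau/(2nh)$, and then $X_r\ge h$.

Any $\lceil K/\tau\rceil$ consecutive links to $a$ have total duration $\lesssim K$. When they are complete, and for one round afterwards,
$$\mathbb E[x_a]\gtrsim\tau^{\theta/2}/n .\tag{17}$$

*Case $mh>K$.* Let $a$ be the output coordinate, take $r_*=\lceil K/\tau\rceil+m$, and stop after the last link. Then (17) holds for each of the last $m$ iterates. Since $\omega=K$, this proves (16).

*Case $mh\le K$.* Take $r_*=\lceil K/\tau\rceil$. After the last link, run an $\omega$-amplifier from $a$ to $a'$, on coordinates that are otherwise unused. Next, link $a'$ to a new output coordinate of lifetime $\omega$, for $\lceil\omega/h\rceil$ steps. Finish with $m$ steps of zero potential. As $mh\le\omega$, the output coordinate has expectation $\gtrsim(K/\omega)^{\theta/2}\tau^{\theta/2}/n$ at each of these steps. This proves (16).

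In both cases we may prepend any number of steps of zero potential. They only add nonnegative amounts to the input and output coordinates. Hence (16) is available for every large $T$.

**The learning problem.** Take $N$ orthogonal copies of the block, all following the same schedule. Let $z$ be uniform on the $N$ copies of $e$, and apply Lemma 14 with $T_1=T$. Then $\kappa(P)=K$, $d_0\le2$ and
$$\operatorname{gen}(\bar x)=\mathbb E\langle z_1,\bar x\rangle-\mathbb E\langle\mathbb Ez,\bar x\rangle .$$
By (14), the second term is at most $B\sqrt{2/N}$ in absolute value.

The variable $\langle z_1,\bar x\rangle$ is nonnegative. With probability at least $1-n/N$, the example $z_1$ differs from all the others. On this event its block is visited exactly when $i_t=1$, so (16) applies. Taking $N$ large completes the proof. ∎

### D.4 Proof of Theorem 10

Let $Y$ consist of $N$ coordinates of lifetime $1$, and let $z$ be uniform on their unit vectors. Then $d_0=1-1/N$ and $\eta\operatorname{tr}(P\Sigma)=hd_0/\beta$. From the start, link $Y$ to a coordinate $a$ of lifetime $K$.

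At every time $t\ge m_1$, the last $m_1$ steps have left a total mass $\gtrsim1$ on at most $\min\{n,m_1\}$ coordinates of $Y$. Hence $\|x_Y\|^2\gtrsim1/n+h$, for every sample and every sequence of indices. By (15),
$$x_a\gtrsim(1/n+h)^{1/2}$$
from time $m_1+\lceil K/h\rceil$ on, for as long as the link is kept.

*Case $\omega_*=K$.* Keep the link $g$ forever and take $F=\frac12\|x\|^2+g$. No clock is needed. Write $a'=a$.

*Case $\omega_*<K$.* At any time after $m_1+\lceil K/h\rceil$, remove the link. Run an $\omega_*$-amplifier from $a$ to $a'$, ending at time $T_1$, and apply Lemma 14. Set
$$T=T_1+\big\lceil Ch^{-1}\log(3nK/h)\big\rceil+m .$$
For a large constant $C$, the clock is at most $1/(4n)$ on the last $m$ iterates. The duration after $T_1$ is $\lesssim\omega_*$, so $a'$ keeps a constant fraction of its value.

In both cases, with probability one,
$$\bar x_{a'}^2\gtrsim(K/\omega_*)^\theta(1/n+h).$$
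Since $\nabla f(0)=-\mathbb Ez$, the minimiser $x^*$ of $f$ has norm at most $N^{-1/2}/\alpha$. By (14), the noiseless run has norm at most $2\kappa_\ell KN^{-1/2}$ outside the clock coordinate. For large $N$, both claims now follow from
$$\tfrac\alpha2\|x-x^*\|^2\le\delta f(x)\le\tfrac\beta2\|x-x^*\|^2 .\qquad∎$$
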